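\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\EE{\mathbb E}
\def\cN{\mathcal N}\def\cE{\mathcal E}\def\cI{\mathcal I}
\def\<{\langle}\def\>{\rangle}
\def\err{\operatorname{err}}

\title[Sharp convergence rate of the body-order expansion]{Atomic Cluster Expansion: The Sharp Worst-Case Exponent of Convergence to the Schr\"odinger Energy of Hydrogen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Interatomic potentials such as the atomic cluster expansion truncate the energy at a finite interaction order $\cN$ and a finite cutoff radius $r$. We determine the worst-case cost of these truncations when the reference is the exact non-relativistic ground state energy of neutral hydrogen clusters with a fixed minimal distance between the nuclei. The best possible energy error per unit volume is $\cN^{-1/3+o(1)}$ in the order and $r^{-1+o(1)}$ in the cutoff. The main result is the lower bound, which holds for arbitrary body-ordered potentials of unlimited range. It is proved with artificial, slightly dilute clusters whose electronic ground state encodes a system of parity equations.
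\end{abstract}

\maketitle

\section{Introduction}
Many models of the potential energy of molecules and materials are sums of contributions from small groups of atoms. The atomic cluster expansion (ACE) of Drautz \cite{Drautz} makes such sums cheap to evaluate at high interaction order. Dusson et al.\ \cite{ACE} proved that it yields a complete basis, and that fitted potentials converge if the reference energy itself has finite order and finite range. They note that electronic structure models do not satisfy this hypothesis, and leave open what error the truncation causes \cite[\S\,2 and \S\,6.2]{ACE}.

For tight binding models the answer is favourable. Thomas, Chen and Ortner \cite{TCO} proved exponential convergence in the order, for insulators and at positive temperature. Self-consistent Coulomb interactions are included in \cite{TBCO} by means of additional features. These results concern electrons in a mean field. For the many-electron Schr\"odinger equation the thermodynamic limit of a crystal is known to exist \cite{Fef,HLS}, but this gives no information on the interaction order. Hardness results for electronic structure \cite{SV,OIWF} use designed external fields or a prescribed basis, and concern computing time. Degeneracies of descriptors \cite{DC} do not by themselves bound the error for a given energy.

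In this paper we find the exponent of convergence for the Schr\"odinger ground state energy of hydrogen clusters with separated nuclei. In the worst case over configurations, the best potential of order $\cN$ has energy error $\cN^{-1/3+o(1)}$ per unit volume. This exponent is attained by the crudest possible scheme, which cuts the cluster into cubes of about $\cN$ atoms and adds their energies. No choice of basis, cutoff, or long-range many-body terms improves it.

The theorem is stated in \S\,\ref{s:pes}. In \S\,\ref{s:switch} we construct a hydrogen molecule with two ground states of different spin and different dipole moment. In \S\,\ref{s:dilute} we expand the energy of a large assembly of such molecules to all orders. In \S\,\ref{s:net} we arrange them into wires, which a high rotational symmetry protects from their surroundings, and connect the wires into a parity system that looks random to every low-order potential. The matching upper bound is proved in Appendix~\ref{s:upper}.

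Several ingredients are known: the multiple-well treatment of exchange \cite{Herring,HS}, the local Schrieffer--Wolff transformation \cite{DFFR,BDL}, the local indistinguishability of sparse parity systems \cite{Gal,BHR}, and the embedding of networks in space \cite{KB}. The work lies in realising this structure with protons and electrons alone, at a loss of an arbitrarily small power of $\cN$.

\subsection{Notation}
\begin{itemize}
\item We use atomic units. Electrons count as positive in charge distributions, so that potentials are potential energies of an electron.
\item $a\lesssim b$ means $a\le Cb$, where $C$ may depend on all parameters fixed so far.
\item $\eta\ge0$ is a smooth radial function of unit mass, supported in $\overline{B_1}$ and positive in $B_1$. We set $\eta_\ell=\ell^{-3}\eta(\cdot/\ell)$.
\end{itemize}

\section{Potential Energy Surfaces}\label{s:pes}
For protons at $R=\{r_1,\dots,r_J\}\subset\R^3$, let $E_n(R)$ be the bottom of the spectrum of
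\[
H_n(R)=\sum_{i=1}^n\Big(-\frac12\Delta_i-\sum_j\frac1{|x_i-r_j|}\Big)+\sum_{i<k}\frac1{|x_i-x_k|}+\sum_{j<l}\frac1{|r_j-r_l|}
\]
on $\bigwedge^nL^2(\R^3;\mathbb C^2)$. The reference energy is $E(R):=E_J(R)$. A \emph{potential of order $\cN$} is a function
\begin{equation}\label{e:bo}
E_V(R)=\sum_i\sum_{N=0}^{\cN}\ \sum_{\substack{j_1<\dots<j_N\\ j_1,\dots,j_N\ne i}}V_N(r_{j_1}-r_i,\dots,r_{j_N}-r_i).
\end{equation}
The $V_N$ are arbitrary permutation invariant functions. We require no regularity, decay or rotation invariance.

Fix $r_0>0$. Let $\mathcal R_S$ be the set of configurations that have mutual distances at least $r_0$ and fit into a cube of side $S$. The worst-case error per unit volume is
\[
\err(V):=\sup_{S\ge1}\ \sup_{R\in\mathcal R_S}S^{-3}|E(R)-E_V(R)|.
\]

\begin{theorem}\label{t:main}
(i) For every $\kappa>0$ there is $c>0$ such that every potential of order $\cN\ge1$ satisfies
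\[
\err(V)\ge c\,\cN^{-1/3-\kappa}.
\]
(ii) For every $r\ge4$ there is a finite linear ACE with cutoff $r$ and order at most $Cr^3$ such that $\err(V)\le Cr^{-1}\log^5r$. Here $C$ depends only on $r_0$.
\end{theorem}

A site energy that depends only on atoms within distance $r$ has order $O(r^3)$ on separated configurations, by inclusion--exclusion. Thus the optimal errors are $\cN^{-1/3+o(1)}$ and $r^{-1+o(1)}$. The second statement includes nonlinear and message passing models with receptive radius $r$. Since $J\lesssim S^3$, the lower bounds also hold for the error per atom.

\subsection{Standard facts}
We use IMS localisation and Agmon estimates \cite{CFKS,Agmon}. Both rest on the identity
\begin{equation}\label{e:ims}
\<G\Psi,(H-E)G\Psi\>=\tfrac12\big\||\nabla G|\Psi\big\|^2\qquad\text{if }H\Psi=E\Psi,
\end{equation}
for real bounded Lipschitz functions $G$. We also use the following results.
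\begin{enumerate}
\item[(F1)] $E_n\le E_{n-1}$. If the inequality is strict, then $E_n$ is a discrete eigenvalue with exponentially decaying eigenfunctions. It is strict for $n\le J$ (Zhislin's theorem) and is not strict for $n\ge3J$ \cite{Lieb}. For one proton, $E_1=-\frac12$ and $E_2=-\frac12-a_{\rm H}$ with $0<a_{\rm H}<\frac12$ \cite{Hill}.
\item[(F2)] After conjugation by a diffeomorphism that moves the nuclei, $H_n(R)$ is an analytic family in $R$ \cite{Hun}.
\item[(F3)] Positive solutions of Schr\"odinger equations with a fixed number of Coulomb terms and a bounded potential satisfy Harnack's inequality on unit balls, with a uniform constant \cite{AS}.
\item[(F4)] When fixed fragments move apart, the low spectrum converges to that of the separate fragments. Isolated levels have asymptotic expansions in the inverse distance, given by the Rayleigh--Schr\"odinger series in the multipole interaction \cite{MS}.
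\end{enumerate}
The truncated series in (F4) are exponentially decaying quasimodes of arbitrary order. For a level that is simple in its spin sector, they therefore also give the expansion of the dipole moment.

\begin{lemma}\label{l:har}
Let $u\ge0$ and $-\Delta u=4\pi\eta*(\nu_+-\nu_-)$ on $\R^3$, where $\nu_\pm\ge0$ and $\eta*\nu_-\le\beta$. Then, for every $y$,
\[
\nu_+(B_{10}(y))+\sup_{B_{10}(y)}(u+|\nabla u|)\lesssim u(y)+\beta.
\]
\end{lemma}
\begin{proof}
Green's formula on $B_{40}(y)$ gives $\nu_+(B_{30}(y))\lesssim u(y)+\beta$. Hence $|\Delta u|\lesssim u(y)+\beta$ on $B_{29}(y)$. Apply the Harnack and gradient estimates for Poisson's equation.
\end{proof}

\section{A Molecular Switch}\label{s:switch}
All distances between nuclei in this section can be taken larger than $r_0$. For a molecule $X$ with $J$ atoms, let $b_k(X)=E_{J+k-1}(X)-E_{J+k}(X)$. This is the cost of removing an electron when there are $k$ excess electrons.

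For two protons at a large distance $\rho$, (F1) and (F4) give
\[
b_{-1}\approx\tfrac12+\rho^{-1},\quad b_0\approx\tfrac12-\tfrac94\rho^{-4},\quad b_1\approx a_{\rm H}+\tfrac94\rho^{-4},\quad b_2\approx a_{\rm H}-\rho^{-1},
\]
up to higher order terms, and $b_k\to0$ for $k\ge3$. The term $\frac94\rho^{-4}$ comes from the polarisation of a hydrogen atom by a unit charge. We fix a large $\rho$ and call this molecule the \emph{buffer}. With $I:=b_0$ and $A:=b_1$, it satisfies
\begin{equation}\label{e:buffer}
a_{\rm H}<A<I<\tfrac12,\qquad b_{-1}>I,\qquad b_k<A\quad(k\ge2).
\end{equation}

Call a molecule \emph{inert} if $b_k<A$ for $k\ge1$ and $b_k>I$ for $k\le0$. This is an open condition. It holds for a single atom, and by (F4) it passes to the union of two sufficiently distant inert molecules. Since $A<I$, both fragments are neutral in the lowest states of such a union.

\begin{definition}
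A \emph{crossing} is a real analytic curve $M(t)$ of inert molecules such that the ground space of $M(0)$ consists of one singlet and one triplet, and the difference $\Delta(t)=e_+(t)-e_-(t)$ of the triplet and singlet energies has a zero of odd order at $0$. It is \emph{visible} if some harmonic polynomial has different integrals against the two electron densities at $t=0$. It is a \emph{switch} if the two dipole moments at $t=0$ differ.
\end{definition}

\begin{lemma}\label{l:H4}
There is a visible crossing with four atoms.
\end{lemma}
\begin{proof}
Place four protons in a plane, with $|r_2-r_3|=|r_2-r_4|=s$ and with $r_1$ on the symmetry axis of this triangle, beyond $r_2$. The lengths $|r_1-r_2|$ and $|r_3-r_4|$ range over $[0.99s,1.01s]$. We call $12,23,24,34$ the bonds and let $s\to\infty$. At first $H=H_4$ acts on $L^2(\R^{12})$, without antisymmetry.

\emph{Step 1: quasimodes.} Let $W=\prod_i\eta(x_i-r_i)$. For $\pi\in S_4$, a subscript $\pi$ indicates permuted variables. Set $\tilde H=H+\sum_\pi W_\pi$.

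Localise each electron either to within $\epsilon s$ of a nucleus, or to distance at least $\epsilon s/2$ from all nuclei. If $j$ electrons are far away, the energy is at least $-(4-j)/2-o(1)$. If none is, then either two share a nucleus or some $W_\pi$ acts, and the energy of $\tilde H$ exceeds $-2$ by a constant. Hence $\tilde H\ge-2+\gamma$ with $\gamma>0$. Likewise $H$ has exactly $24$ eigenvalues near $-2$, separated from the rest of the spectrum by a fixed gap. The operator $\tilde H-W$ has a normalised ground state $\varphi>0$ with energy $E_*\to-2$, which approaches the product of four atomic ground states.

Let $f=(1-\epsilon)\sum_if_i(x_i)$, where $f_i$ is $1$-Lipschitz, constant on each ball $B_{\epsilon s}(r_j)$, and within $C\epsilon s$ of $|x-r_i|$. The same localisation gives $\tilde H-\frac12|\nabla f|^2\ge E_*+c_\epsilon$ with $c_\epsilon>0$. Since $(\tilde H-E_*)\varphi=W\varphi$, Agmon's estimate yields
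\begin{equation}\label{e:agmon}
\big\|e^{(1-\epsilon)\sum_i|x_i-r_i|}\varphi\big\|\le e^{C\epsilon s}
\end{equation}
for each small $\epsilon$ and large $s$.

\emph{Step 2: exchange amplitudes.} For $\pi\ne{\rm id}$ let $\tau_\pi=\<\varphi,W_\pi\varphi_\pi\>>0$. By (F3), $\tau_\pi$ is comparable to $\|W_\pi\varphi\|$. By \eqref{e:agmon}, $\tau_\pi\le e^{-2.9s}$ unless $\pi$ is the transposition of a bond. For a bond $b=ij$ of length $l$ we claim that
\begin{equation}\label{e:tau}
\tau_b=e^{-2l+o(s)}.
\end{equation}
The upper bound is \eqref{e:agmon}. For the lower bound take four balls of radius $\epsilon s$. Two rest on the nuclei outside the bond. The other two travel at unit speed, in opposite directions, along the lines at height $\pm3\epsilon s$ above the bond. In the Feynman--Kac formula for $\varphi=e^{-l(\tilde H-W-E_*)}\varphi$, keep only the paths that stay in these balls. On these paths all $W_\pi$ vanish and all repulsions are $o(1)$. Each moving electron contributes at least $e^{-l/2-C\epsilon s}$, by the Cameron--Martin formula. Each resting electron contributes $e^{l/2-o(s)}$, and $e^{lE_*}=e^{-2l+o(s)}$. Connecting to the supports of $W$ and $W_b$ by (F3) costs $e^{-C\epsilon s}$. This proves \eqref{e:tau}.

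We have $(H-E_*)\varphi=-\sum_{\pi\ne\rm id}W_\pi\varphi$. So the $\varphi_\pi$ lie within $O(\max_b\tau_b)$ of the low spectral subspace, and their overlaps are at most $e^{-1.9s}$. Project them onto this subspace and orthonormalise symmetrically. After imposing antisymmetry with spin, $H$ acts there as
\[
E_*+\sum_b\tau_bP_b+O(e^{-2.8s})\qquad\text{on }(\mathbb C^2)^{\otimes4},
\]
where $P_b$ exchanges the spins on the bond $b$.

\emph{Step 3: the crossing.} By symmetry $\tau_{23}=\tau_{24}=:\tau$. If also $\tau_{12}=\tau$, then $\sum_b\tau_bP_b$ has the singlet levels $\pm\tau_{34}$, the triplet levels $-\tau+\tau_{34}$ and $2\tau\pm\tau_{34}$, and the quintet level $3\tau+\tau_{34}$. The lowest singlet and triplet cross at $\tau_{34}=\tau/2$. They have $P_{34}=-1$ and $P_{34}=1$, respectively.

By \eqref{e:tau}, the continuous function $\log(\tau_{12}/\tau)$ has opposite signs on two opposite sides of the parameter square. So the open set where its modulus is less than $1/s$ contains an analytic path that runs between the other two sides. On this path $\tau_{34}/\tau$ passes from large to small values. Along a piece on which it passes from $0.6$ to $0.4$ within $[0.4,0.6]$, the function $\Delta$ is analytic and changes sign. This gives a crossing, at which all bond lengths are $s+o(s)$.

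\emph{Step 4: visibility.} Let $\mu_b$ be the sum of the four one-electron marginals of $\varphi\varphi_b/(s\tau)$, in the variable $x/s$.

These measures are bounded. Indeed, $g(z)=\<W\varphi,(\tilde H-z)^{-1}W_b\varphi_b\>$ is the Laplace transform of a positive function, so it is log-convex. It satisfies $g(E_*)=\tau_b\ge e^{-3s}$ and $g(E_*+\gamma/2)\lesssim1$. Therefore $\<\varphi,\varphi_b\>=g'(E_*)\lesssim s\tau$. By \eqref{e:agmon} and \eqref{e:tau}, along a subsequence each $\mu_b$ converges, with all its moments, to a measure supported on the bond $b$ and the nuclei.

The limit of $\mu_{34}$ has positive mass in the interior of its bond. To see this, take $\zeta=\zeta(x_3)$ equal to $1$ near $r_3$ and $0$ near $r_4$, with gradient $O(1/s)$ supported in the middle third of the slab between them. Green's identity gives
\[
\tau_{34}=\frac12\int\nabla\zeta\cdot(\varphi_{34}\nabla\varphi-\varphi\nabla\varphi_{34}).
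\]
By Caccioppoli's inequality and (F3) on unit cubes, the right side is at most $C/s$ times the integral of $\varphi\varphi_{34}$ over a slightly wider slab.

Now let $h$ be a harmonic polynomial that vanishes at the four limiting nuclei, and put $F=\sum_ih(x_i/s)$. Each of the two ground states $\psi$ is an antisymmetrised combination of the $\varphi_\pi$, with coefficients of squared norm $1+O(s\tau)$, plus a remainder of norm $O(\tau)$. Moreover $\|F\varphi\|=o(1)$ and $\|F\psi\|=O(1)$, by exponential decay. Hence
\[
\<\psi,F\psi\>=\<\varphi,F\varphi\>-s\tau\Big(\sum_b\<P_b\>_\psi\int h\,d\mu_b+o(1)\Big).
\]
Let $\mu$ be the limit of $\sum_b(\<P_b\>_+-\<P_b\>_-)\mu_b$. It is nonzero in the interior of the bond $34$. Suppose that $\int h\,d\mu=0$ for every such $h$. After subtracting point masses at the nuclei, $\mu$ would annihilate all harmonic polynomials. Its Newton potential would vanish near infinity, hence on the connected complement of the bonds, hence almost everywhere. This is impossible for a nonzero measure. So the crossing is visible for some large $s$.
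\end{proof}

\begin{proposition}\label{p:switch}
There is a switch.
\end{proposition}
\begin{proof}
Take a visible crossing $M(t)$ whose order of vanishing $k$ is minimal. Let $X$ be an inert diatomic molecule. Its ground state is a simple singlet, because it has two electrons. Place $X$ at $\rho\omega$, with $|\omega|=1$ and orientation $Q\in{\rm SO}(3)$, and let $\rho\to\infty$.

The singlet--triplet splitting $\tilde\Delta$ of the union converges to $\Delta$ with all derivatives, by (F2) and (F4). It therefore has a zero $\tilde t\to0$ of odd order at most $k$. This gives a new crossing.

The new crossing is visible. Let $h$ be a homogeneous harmonic polynomial of degree $l$ that distinguishes the two states of $M(0)$. By Runge's theorem, finite jets of harmonic polynomials at two points can be prescribed. So there is a harmonic polynomial $h_1$ that agrees to order $l$ with $h$ at $0$ and with zero at $\omega$. The moments of $\rho^lh_1(x/\rho)$ for the union converge to those of $h$ for $M(0)$.

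By minimality, $\tilde t$ has order exactly $k$. It is thus the simple zero of $\partial_t^{k-1}\tilde\Delta$ near $0$. The expansions in (F4) may be differentiated in $t$, by interpolation with the uniform bounds from (F2). The implicit function theorem now gives expansions of $\tilde t$ and of the difference $q$ of the two dipole moments at $\tilde t$.

The interaction of the fragments is $\sum_{l\ge2}\rho^{-l-1}V_l(\omega)$, where $V_l$ is a spherical harmonic of degree $l$ in $\omega$. A term of order $\rho^{-i}$ with $j$ factors $V_l$ has degree at most $i-j$ in $\omega$. Hence the component of degree $i-1$ in the coefficient of $\rho^{-i}$ comes only from terms linear in the interaction.

There are three linear contributions to $q$: the shift of $\tilde t$, the response of $M$ to the static potential of $X$, and the response of $X$ to the static potential of $M$. Average over $Q$. The first two vanish, since the averaged charge of $X$ is neutral and radial. By Schur's lemma, the third becomes the mean polarisability of $X$, which is positive, times the difference of the two multipole fields of $M(0)$ at $\rho\omega$. By visibility this series is nonzero. Thus $q\neq0$ for suitable $\omega$, $Q$ and large $\rho$.
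\end{proof}

We fix one switch $M(t)$. Its states are labelled by $\sigma=\pm1$, and their dipole moments at $t=0$ are $\bar p+\sigma p$ with $p\ne0$. Any sufficiently small splitting $\Delta(t)$, of either sign, can be produced by choosing $t$. We call this \emph{detuning}.

\section{Dilute Assemblies}\label{s:dilute}
Fix $0<\kappa<1/4$. For a large integer $L$ put
\[
d=L^\kappa,\qquad D=d^4,\qquad \ell=10D,\qquad \varrho=\log^2L .
\]
From now on $o(1)$ refers to $L\to\infty$. We consider clusters made of \emph{units} $\alpha$, with centres $y_\alpha$ and distances $r_{\alpha\beta}=|y_\alpha-y_\beta|$.

\begin{assumption}\label{a:ass}
There is a buffer at each point of $D(\mathbb Z+\frac12)^3$ in a cube of side $O(LD)$. All other units are isometric copies of $M(t_\alpha)$ with $t_\alpha=o(1)$. They lie at distance at least $D/3$ from the buffers and $10\ell$ from the complement of the cube. We have $r_{\alpha\beta}\gtrsim d$, and every ball of radius $r\le D$ contains $O(1+r/d)$ centres.
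\end{assumption}

There are then at most $L^4$ units, and for each $\alpha$ and $r\gtrsim d$,
\begin{equation}\label{e:sums}
\sum_{0<r_{\alpha\beta}\le10\ell}r_{\alpha\beta}^{-1}\lesssim\frac{\log L}d,\qquad
\sum_{r_{\alpha\beta}\ge r}r_{\alpha\beta}^{-3}\lesssim\frac1{dr^2}+\frac{\log L}{dD^2}.
\end{equation}
The sum of $r_{\alpha\beta}^{-2}$ need not be small. A weak polarisation can therefore build up enough voltage to ionise some units. The buffers ensure that this never happens to a switch.

\subsection{Localisation of the electrons}
Give each buffer $k_\alpha\in\{-1,0,1\}$ excess electrons, with $\sum k_\alpha=0$, and put $k_\alpha=0$ for switches. Let $h_\alpha$ be the Hamiltonian of unit $\alpha$ with Dirichlet conditions on $B_\varrho(y_\alpha)$. For a switch, restrict it to $S_z=0$, and to total spin $0$ if $\sigma_\alpha=-1$ or total spin at least $1$ if $\sigma_\alpha=1$. Let $\cE(k,\sigma)$ be the ground state energy, on the tensor product of these spaces, of $\sum h_\alpha$ plus all Coulomb interactions between units.

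Put $v=\eta_\ell*|x|^{-1}$. Call $k$ \emph{tame} if $|\nabla v*\sum k_\alpha\delta_{y_\alpha}|\le D^{-1}\log L$ everywhere. This condition does not involve the switches. It implies that the potential of the point charges $k_\beta$, $\beta\ne\alpha$, has gradient $O(D^{-1}\log L)$ on $B_{D/4}(y_\alpha)$.

Split the charge of each unit into the monopole $k_\alpha\delta_{y_\alpha}$ and a neutral remainder. The interaction becomes $E_{\rm mon}(k)+\sum V_\alpha+\sum V_{\alpha\beta}$. Here $V_\alpha$ couples a remainder to the other monopoles, and $V_{\alpha\beta}$ couples two remainders. We call the indices $e=\alpha$ and $e=\alpha\beta$ \emph{edges}. For tame $k$,
\begin{equation}\label{e:delta}
\|V_\alpha\|\lesssim\frac{\varrho\log L}D,\qquad\|V_{\alpha\beta}\|\lesssim\frac{\varrho^2}{r_{\alpha\beta}^3},\qquad\sum_{e\ni\alpha}\|V_e\|\lesssim\delta:=\frac{\varrho^2}{d^3}.
\end{equation}

\begin{proposition}\label{p:loc}
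Under Assumption~\ref{a:ass},
\[
E(R)=\min_{k\ \rm tame}\ \min_\sigma\cE(k,\sigma)+O(L^{-10}).
\]
\end{proposition}
\begin{proof}
The balls are disjoint, so antisymmetrisation gives $E(R)\le\cE(k,\sigma)$.

\emph{Step 1: a lower bound.} Use IMS localisation to assign each electron to a ball $B_\varrho(y_\alpha)$, or to the outside of all balls $B_{\varrho/2}(y_\alpha)$. The error is a one-body potential $-w_{\rm loc}=O(\varrho^{-2})$ supported in the shells. Call a unit \emph{irregular} if it is a charged switch or a buffer with $|k_\alpha|\ge2$. Call a particle \emph{loose} if it belongs to an irregular unit or is an outside electron.

The kernel $|x|^{-1}-v$ is nonnegative and has range $\ell$. Replace $|x|^{-1}$ by $v$ in every interaction between different units or outside electrons that involves a loose particle. This lowers repulsions. By \eqref{e:sums}, it changes attractions by $o(1)$ per loose particle. Drop the kinetic energy of the outside electrons.

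Replace the Hamiltonian of an irregular unit with $n$ electrons by its free ground state energy plus its internal $v$-interaction. This is again a lower bound up to $o(1)$ per particle. For $n\lesssim\varrho$ this is because $v\lesssim1/\ell$. For larger $n$ use $h_\alpha\ge-Cn+n(n-1)/(4\varrho)$.

Subtracting a uniform $o(1)$ for each loose particle, we obtain a functional $\mathcal F$ with $E(R)\ge\inf\mathcal F$. It depends on the assignment, the classical positions of the loose electrons, and a mixed state of the regular units. Take an arbitrarily good approximate minimiser. Let $\nu$ be its mean charge distribution and put $\phi=v*\nu$.

Move one electron from $\alpha$ to a unit $\beta$ with $k_\beta\le0$. If either unit is regular afterwards, reset it to its ground state. This changes $\mathcal F$ by at most
\begin{equation}\label{e:move}
b_{k_\alpha}(\alpha)-b_{k_\beta+1}(\beta)+\phi(y_\beta)-\phi(y_\alpha)+C\varrho\sup_{B_\varrho(y_\alpha)\cup B_\varrho(y_\beta)}|\nabla\phi|+o(1).
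\end{equation}
Indeed, only boundedly many particles are changed. Their short-range interactions are $o(1)$ by \eqref{e:sums}. So are their correlations with other regular units, which involve only the neutral remainders. The formula also applies to an outside electron at $y_\alpha$, with $b=0$. By minimality, \eqref{e:move} is at least $-o(1)$.

\emph{Step 2: a buffer can accept an electron near the minimum.} Put $u=\phi-\inf\phi$. Lemma~\ref{l:har}, rescaled by $\ell$, gives
\begin{equation}\label{e:slow}
\sup_{B_{10\ell}(y)}(u+\ell|\nabla u|)\lesssim u(y)+1/d .
\end{equation}
Let $c_1>0$ be small compared with the margins in \eqref{e:buffer} and in the inertness of $M(0)$. We claim that some buffer has $k_\beta\le0$ and $u(y_\beta)\le c_1$. Suppose not.

In each unit with $k_\alpha\ge1$, take the nuclei together with enough electrons to give total charge $1$. Replace their mean distribution by a point charge with the same dipole moment. This produces $\nu'$, and $\psi=v*\nu'$ satisfies $|\psi-\phi|=o(1)$ by \eqref{e:sums}. Put $\theta=\inf\phi+c_2$ with $0<c_2\ll c_1$, and suppose $\psi(y)<\theta$.

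By \eqref{e:slow}, all buffers within $10\ell$ of $y$ have $k\ge1$. No switch within $2\ell$ has $k<0$. Otherwise, moving an electron to it from a nearby buffer would give $A-I+c_1+o(1)<0$ as a bound for \eqref{e:move}. So the only negative contribution to $\eta_\ell*\nu'(y)$ comes from neutral switches, and it is $O(\ell^{-3}\varrho/d)$. If such a switch contributes, then a buffer within $D$ of $y$ contributes at least $c\ell^{-3}$. Hence $-\Delta\psi(y)\ge0$.

Thus $\min(\psi,\theta)$ is superharmonic on $\R^3$. It tends to $\min(0,\theta)$ at infinity, and $\inf\psi<\theta$. The minimum principle forces $\theta>0$ and $\psi\ge0$. By neutrality $\psi=O(|y|^{-2})$, and a nonnegative superharmonic function with this decay vanishes. So $\psi<\theta$ everywhere. Then every buffer has $k\ge1$ and no unit has $k<0$, which contradicts neutrality.

\emph{Step 3: there are no loose particles.} Suppose there is an outside electron, a switch with $k\ge1$, or a buffer with $k\ge2$. It has $b<A$. Moving an electron from it to the buffer of Step~2 makes \eqref{e:move} negative by a fixed amount, in view of \eqref{e:slow}. So none exists.

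All electron numbers are now bounded, and Step~2 can be repeated with the signs reversed. It gives a buffer with $k\ge0$ at which $\phi\ge\sup\phi-c_1$. Moving an electron from there excludes switches with $k<0$ and buffers with $k=-2$. Either the two buffers coincide, or we can move an electron from the second to the first. In both cases $\sup\phi-\inf\phi\lesssim1$. Hence $|\nabla\phi|\lesssim1/\ell$ by \eqref{e:slow}. The neutral remainders contribute $o(1/D)$ to $\nabla\phi$, so $k$ is tame.

\emph{Step 4: the localisation error.} It remains to remove $w_{\rm loc}$. Let $\Psi$ be a ground state of the tensor product model with $w_{\rm loc}$ included, for tame $k$ and fixed $\sigma$. The coupling of unit $\alpha$ to the rest has norm $O(\delta)$. So for $G$ depending only on its electrons, \eqref{e:ims} gives
\[
\<G\Psi,(h_\alpha-\min\operatorname{spec}h_\alpha-o(1))G\Psi\>\le\tfrac12\big\||\nabla G|\Psi\big\|^2 .
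\]
The ground level of $h_\alpha$ lies below the ionisation threshold by a fixed amount. Agmon's argument therefore bounds the probability of an electron in the shell by $Ce^{-c\varrho}$. The total error is $O(L^4e^{-c\varrho})$.
\end{proof}

\subsection{Expansion to all orders}
The free ground level $e_\alpha$ of a unit, in its given sector, is perturbed by $O(e^{-c\varrho})$ by the Dirichlet condition. At a negligible cost we may thus assume that $h_\alpha=e_\alpha$ on the range of a projection $P_\alpha$, with a fixed gap $\gamma>0$ above. For switches $P_\alpha$ has rank one. For buffers we allow any degeneracy. A \emph{diagram} is a finite sequence of edges whose union is connected.

\begin{proposition}\label{p:sw}
Let $K\ge10/\kappa$ be a fixed integer. For tame $k$,
\[
\cE(k,\sigma)=E_{\rm mon}(k)+\sum_\alpha e_\alpha+\min\operatorname{spec}\sum_\Gamma T_\Gamma+O(L^{-10}),
\]
where $\Gamma$ runs over diagrams with at most $K$ edges. The operator $T_\Gamma$ acts on the product of the ground spaces of the buffers. It is complex multilinear in the $V_e$, $e\in\Gamma$, and $\|T_\Gamma\|\lesssim\prod_{e\in\Gamma}\|V_e\|$. It is determined by these $V_e$ and the corresponding $h_\alpha$, by a rule that respects relabelling and unitary equivalence. For a single edge it is the compression of $V_e$.
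\end{proposition}
\begin{proof}
We follow \cite{DFFR,BDL}. Put $H_0=\sum(h_\alpha-e_\alpha)$. For $X$ acting on a set $\Sigma$ of units, let $P=\prod_{\alpha\in\Sigma}P_\alpha$ and $Q=1-P$, and let $H_\Sigma$ be the part of $H_0$ acting on $\Sigma$. Define
\[
\mathcal LX=H_\Sigma^{-1}QXP-PXQH_\Sigma^{-1},\qquad\text{so that}\qquad X+[\mathcal LX,H_0]=PXP+QXQ .
\]
Construct $Y=Y_1+\dots+Y_K$ recursively. The part of order $j$ in $e^Y(H_0+\sum V_e)e^{-Y}$, apart from $[Y_j,H_0]$, is a sum of nested commutators indexed by diagrams with $j$ edges. Apply $\mathcal L$ to each term to obtain $Y_j$.

All commutators are bounded. By \eqref{e:delta}, the sum of $\prod\|V_e\|$ over diagrams with $j$ edges that contain a given unit is $O(\delta^j)$. Since $e^Y$ is unitary, Taylor's formula gives
\[
e^Y\Big(H_0+\sum V_e\Big)e^{-Y}=H_0+\sum_\Gamma X_\Gamma+O(L^4\delta^{K+1}),
\]
where each $X_\Gamma$ commutes with the projection $P$ of its own units.

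In any state, measure all $P_\alpha$ and reset each excited unit to a ground state. This lowers $\<H_0\>$ by at least $\gamma\sum\<1-P_\alpha\>$. It changes $\<X_\Gamma\>$ by at most $2\|X_\Gamma\|\sum_{\alpha\in\Gamma}\<1-P_\alpha\>$. As $\delta\to0$, the energy does not increase. So the minimum is attained on the range of $\prod_\alpha P_\alpha$, and we let $T_\Gamma$ be the restriction of $X_\Gamma$ to it.
\end{proof}

\section{Networks of High Interaction Order}\label{s:net}
\subsection{A parity system}
By Gallager's theorem \cite{Gal}, for large $L$ there is a system of $6L^2$ parity equations in $3L^2$ unknown signs with the following properties. Each equation has three unknowns, each unknown occurs six times, and any $c_0L^2$ left sides are linearly independent over $\mathbb F_2$. Here $c_0>0$ is an absolute constant. Give equation $j$ the right side $\pm\prod_{i=1}^Lx_{ji}$, with a fixed prefactor and with \emph{inputs} $x_{ji}=\pm1$.

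Let $\EE_1$ be the average over all inputs, and $\EE_0$ the average over inputs for which the system is solvable.

\begin{lemma}\label{l:xor}
We have $\EE_0f=\EE_1f$ for every polynomial $f(x)$ of degree at most $c_0L^3$. For all but a fraction $o(1)$ of inputs, every assignment violates at least a tenth of the equations.
\end{lemma}
\begin{proof}
The solvable inputs form a coset of a subgroup. A nontrivial character has nonzero mean on it only if it is the product of all inputs of a dependent set of equations. Its degree then exceeds $c_0L^3$. For the second claim, the binary entropy of $0.1$ is less than $0.47$. A union bound over assignments gives a fraction at most $2^{3L^2}2^{-0.53\cdot6L^2}=o(1)$.
\end{proof}

Represent each equation by a \emph{parity junction} of degree three, and each unknown by a tree of four \emph{copy junctions} of degree three. We draw this graph in a cube of side $O(L)$, in the manner of \cite{KB}.

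Give each half-edge a port $(4i,4j,0)$ with $i,j=O(L)$. The three ports of a vertex are consecutive in a row, and are joined to the vertex, which lies one unit below the middle port. Colour the edges greedily with $O(L)$ colours, so that edges with ports in a common row or column have different colours. An edge of colour $h$ from $(4i,4j)$ to $(4i',4j')$ rises to height $L+2h$. It then runs through $(4i,4j+2)$ to $(4i'+2,4j+2)$, rises by one, runs through $(4i'+2,4j')$ to $(4i',4j')$, and descends.

We regard the bends as junctions of degree two. The drawing has $O(L^2)$ straight segments, in finitely many directions. Segments without a common endpoint are uniformly separated, and all are at distance at least $\frac12$ from $(\mathbb Z+\frac12)^3$. Every edge contains a segment of length at least $L$. Finally, scale the drawing by $D$.

\subsection{Rings, wires and junctions}\label{s:ideal}
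We first design a network of ideal dipoles $s_ie_i$, with fixed unit vectors $e_i$ and spins $s_i=\pm1$. Lengths are measured in units of $d$. Dipoles $q,q'$ at relative position $y$ interact through $(q\cdot q'-3(q\cdot\hat y)(q'\cdot\hat y))/|y|^3$. The constants below are chosen in the order of their appearance and do not depend on $L$.

\emph{Rings.} A ring consists of $2m$ equally spaced dipoles on a unit circle, parallel to its axis. Let $l_j=2\sin(j\pi/2m)$. If $w$ neighbouring pairs have equal spins, then at most $jw$ pairs at separation $j$ differ from their alternating value. The energy therefore exceeds that of an alternating pattern by at least
\[
2wl_1^{-3}\Big(1-\sum_{j=2}^mj(l_1/l_j)^3\Big).
\]
The sum tends to $\sum_{j\ge2}j^{-2}<1$. We fix $m\ge40/\kappa$ so large that the bracket is positive. The ring then has exactly two ground states, labelled by a ring spin $\pm1$ and exchanged by a rotation through $\pi/m$. Their fields decay like $r^{-m-3}$.

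\emph{Wires.} The planar Fourier transform of an alternating pattern is $\hat f(\xi)=c|\xi|^m\cos(m\arg\xi)+O(|\xi|^{m+1})$ with $c\ne0$. Two coaxial rings at distance $z$ and relative angle $\vartheta$ thus have the coupling
\begin{equation}\label{e:ring}
-\frac1{2\pi}\int\hat f_1\overline{\hat f_2}\,|\xi|e^{-|\xi|z}d\xi=-c_mz^{-2m-3}\big(\cos m\vartheta+O(1/z)\big),\qquad c_m>0 .
\end{equation}
A wire is a row of coaxial rings with spacing $a$. We take $a$ so large that the error in \eqref{e:ring} is small, and that the fields of all other rings and of a few further dipoles at distance at least $a$, in any state, are small compared with the gap of one ring.

Rings normally have angle $0$. A \emph{twist} gives two consecutive rings the angles $\pi/3m$ and $2\pi/3m$. The three cosines involved are $\frac12,\frac12,-\frac12$, so a twist reverses the preferred ring spin from there on. A \emph{wall} is a pair of neighbouring rings in the unfavourable relative state. Reversing all rings on one side of a wall gains at least $\frac12c_ma^{-2m-3}$, because $\sum_{j\ge2}j^{-2m-2}<\frac1{50}$.

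\emph{Terminals.} A terminal is a single dipole of prescribed direction beyond the end of a wire. Each component of the field of a half-infinite untwisted wire without walls is analytic away from the dipoles, and is not identically zero. We can therefore place the terminal where this component is nonzero, and so far away that the sum of its absolute couplings to the rings is less than $\frac1{50}c_ma^{-2m-3}$.

\emph{Junctions.} All dipoles of a junction are parallel. A bend consists of two terminals side by side at unit distance, with energy $s_1s_2$. The other junctions have three terminals at the corners of a unit equilateral triangle, normal to its plane, and an auxiliary dipole $s_0$ on its axis. With $\Sigma=s_1+s_2+s_3$, the energy is $\frac12\Sigma^2+Ks_0\Sigma$ up to a constant. The coefficient $K$ takes every value in $(0,3\sqrt3\,]$ as the auxiliary dipole moves along the axis.

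For a copy junction take $K=3\sqrt3$, so that the minimisers have $s_1=s_2=s_3$. For a parity junction take $K=2$ and add the fields $\Sigma+2s_0$. This gives $\frac12(\Sigma+2s_0+1)^2$, which can vanish exactly when $s_1s_2s_3=-1$. Let $g_j\ge0$ be the energy of junction $j$, shifted to have minimum zero.

\emph{The network.} Put a junction at every vertex and bend of the drawing. Rotate it generically, so that the half-lines leaving its terminals in the directions of the segments meet neither each other nor its other dipoles. Only finitely many arrangements occur. Dilate each junction by a large factor $\Lambda$ and multiply its fields by $\Lambda^{-3}$.

Join the terminals by wires along the segments. The segments have length $\gtrsim d^3$ in the present units, so this requires only $o(1)$ adjustments of directions and spacings. At a junction, the total coupling of an alternating wire to anything other than its own terminal is $O(\Lambda^{-4})$.

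For each equation $j$, choose a long wire on an incident edge and reserve $L$ disjoint blocks of four rings in its middle third. Twist block $i$ if $x_{ji}=-1$. Call a state \emph{admissible} if all rings alternate, there are no walls, and all terminals follow the fields of their wires. Each wire then has two states, and the product of its two terminal spins is a fixed sign times the product of its inputs. Define
\[
G(x)=\min_{\rm admissible}\sum_jg_j .
\]
The junction constraints are equivalent to the parity system, with suitable fixed prefactors. One violated junction affects at most six equations. By Lemma~\ref{l:xor},
\begin{equation}\label{e:gap}
\EE_0G=0,\qquad\EE_1G\ge c_3L^2,
\end{equation}
with an absolute constant $c_3>0$.

\subsection{The hydrogen cluster}
Fix a small $\epsilon>0$ after $\Lambda$. Replace an ideal dipole with position $y$ and direction $e$ by a \emph{pair} of switches at $d(y\pm\epsilon e)$. They are related by inversion, with $p$ parallel to $e$. Their moments are $\bar p+\sigma_1p$ and $-\bar p-\sigma_2p$, so their dipolar interaction is
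\[
(2\epsilon d)^{-3}\big(2|p|^2\sigma_1\sigma_2+c(\sigma_1+\sigma_2)+c'\big).
\]
We cancel the linear term by detuning. The pair then prefers $\sigma_1=-\sigma_2=:s$, in which case it is called \emph{aligned} and has moment $2sp$. A further detuning supplies the fields of the parity junctions. Each ring is made of rotated copies of one pair, so its nuclei are exactly invariant under rotation through $\pi/m$.

Add the buffers, and call the resulting cluster $R_x$. Let $R_x'$ be the same cluster without terminals and auxiliary pairs. Both satisfy Assumption~\ref{a:ass}. The position of each atom depends on at most one input.

The \emph{anchor} of a switch is the centre of its ring, or its own centre if it belongs to no ring. Two switches are \emph{near} if their anchors are within $d^2$. Let $U(\sigma)$ be the sum of the levels $e_{\sigma_\alpha}(t_\alpha)$ and of the dipolar interactions of all near switches, computed with the moments at $t=0$.

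\begin{lemma}\label{l:moves}
Uniformly in $x$ and tame $k$, each of the following operations changes $\cE(k,\sigma)-U(\sigma)$ by $o(d^{-3})$:
\begin{enumerate}
\item[(i)] changing the state of one switch, or deleting it;
\item[(ii)] reversing any set $\cI$ of consecutive alternating rings of one wire.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Proposition~\ref{p:sw} and compare the operators $\sum T_\Gamma$ in norm.

(i) The diagrams with at least two edges that contain the switch contribute $O(\delta^2)$. Its single edges that are not near contribute $o(d^{-3})$, by \eqref{e:sums} and \eqref{e:delta}. A near edge gives the dipolar interaction up to $o(r_{\alpha\beta}^{-3})$.

(ii) The switches near $\cI$ but outside it lie along boundedly many half-lines that lead away from its ends, or from the ends of its wire. Since $\sum_{i,j\ge0}(1+i+j)^{-3}<\infty$, the sum of $r_{\alpha\beta}^{-3}$ over near edges leaving $\cI$ is $O(d^{-3})$. As in (i), the diagrams that contain such an edge give the corresponding terms of $U$ up to $o(d^{-3})$. The other terms of $U$ do not change in total, because the reversal is a rigid rotation of $\cI$.

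Let $T(\theta)$ be the sum of all remaining diagrams when $\cI$, with its state, is rotated through $\theta$ about the axis of the wire. Then $T(0)$ and $T(\pi/m)$ are the two operators to be compared. A rotation through $2\pi/m$ only relabels the switches of $\cI$, whose ground spaces are one-dimensional. Hence $T(\theta+2\pi/m)=T(\theta)$.

In coordinates that rotate with $\cI$, the angle enters only through the edges $V_\alpha$ with $\alpha\in\cI$, and through edges of length $\gtrsim d^2$ leaving $\cI$. For $|\operatorname{Im}\theta|\le\frac12\log d$, the rotated particle positions stay within $O(d^{3/2})$ of their anchors. These edges therefore extend holomorphically to this strip, with their bounds multiplied by $O(d^{1/2})$. For $V_\alpha$ we use that the monopole potential is harmonic on $B_{D/4}(y_\alpha)$. By \eqref{e:sums}, the last bound in \eqref{e:delta} remains valid.

So $T$ is holomorphic and $\|T\|\lesssim L^4$ in the strip. Its nonconstant Fourier modes have frequency at least $m$. Shifting the contour gives
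\[
\|T(\pi/m)-T(0)\|\lesssim L^4d^{-m/2}\le L^{-16}.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:diff}
There is a number $E_0$, independent of $x$, such that
\[
E(R_x)-E(R_x')=E_0+4|p|^2d^{-3}\big(\Lambda^{-3}G(x)+O(\zeta L^2)\big),
\]
where $\zeta=\Lambda^{-4}+C_\Lambda\epsilon+o(1)$ and the implied constant is independent of $\Lambda$, $\epsilon$ and $L$.
\end{proposition}
\begin{proof}
Measure energies in units of $4|p|^2d^{-3}$. Consider a minimiser $(k,\sigma)$ in Proposition~\ref{p:loc}, for either cluster. By Lemma~\ref{l:moves}, no bounded number of state changes or reversals can lower $U$ by a fixed amount.

Aligning a pair gains $c\epsilon^{-3}$, while the other fields on it are bounded independently of $\epsilon$. So all pairs are aligned. Two aligned pairs at distance $rd$ interact like ideal dipoles up to $O(\epsilon r^{-4})$. Hence each operation of \S\,\ref{s:ideal} changes $U$ by the ideal amount up to $C_\Lambda\epsilon+o(1)$. For a reversal this uses that the terms internal to $\cI$ are unchanged.

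Take $\Lambda$ large and then $\epsilon$ small. It follows in turn that all rings alternate, that there are no walls, and that the terminals follow their wires. Thus the minima may be restricted to admissible states.

Any two admissible states $\sigma'$ of $R'_x$ differ by $O(L^2)$ reversals of whole wires. Each reversal changes the energy $\cE'(k,\sigma')$ by $O(\zeta)$. Therefore
\[
E(R'_x)=\min_{k\ \rm tame}\cE'(k,\sigma')+O(\zeta L^2)\qquad\text{for every admissible }\sigma' .
\]
Now let $\sigma$ be admissible for $R_x$, with restriction $\sigma'$. Delete the $O(L^2)$ additional switches one at a time. By Lemma~\ref{l:moves}(i), for every tame $k$,
\[
\cE(k,\sigma)-\cE'(k,\sigma')=E_0+\Lambda^{-3}\sum_jg_j+O(\zeta L^2).
\]
Here $E_0$ collects the internal energies of the deleted pairs, the shifts in the $g_j$, and the couplings of the terminals to their half-infinite untwisted wires. None of these depends on $x$. Minimise first over $k$ and then over $\sigma$.
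\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Choose $\Lambda$ large, $\epsilon$ small and $L$ large, so that $\zeta$ is a sufficiently small multiple of $\Lambda^{-3}$. By \eqref{e:gap} and Proposition~\ref{p:diff},
\[
(\EE_1-\EE_0)\big[E(R_x)-E(R'_x)\big]\ge c\,d^{-3}L^2 .
\]
Each term of \eqref{e:bo} involves at most $\cN+1$ atoms, and hence at most $\cN+1$ inputs. So $E_V(R_x)-E_V(R'_x)$ is a polynomial in $x$ of degree at most $\cN+1$. Take the least sufficiently large $L$ with $c_0L^3\ge\cN+1$, so that $L\lesssim\cN^{1/3}$. By Lemma~\ref{l:xor}, $\EE_1-\EE_0$ annihilates this polynomial.

Consequently $|E-E_V|\ge\frac c4d^{-3}L^2$ on one of the clusters $R_x$, $R'_x$. They fit into a cube of side $O(LD)$, so
\[
\err(V)\gtrsim\frac{d^{-3}L^2}{L^3D^3}=L^{-1-15\kappa}\gtrsim\cN^{-1/3-5\kappa}.
\]
Since $\kappa$ was arbitrarily small, this proves the claim.
\end{proof}

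\section{Conclusions and Outlook}
For the exact ground state energy of hydrogen clusters with separated nuclei, body-ordered potentials converge uniformly per unit volume, with optimal exponent $1/3$ in the order and $1$ in the cutoff. The lower bound was obtained by averaging. It therefore also holds for the root mean square error on a finite weighted training set, which depends on $\cN$ but not on the potential.

The hard clusters are artificial. Their density decreases like a small power of $\cN$, and the constant in the lower bound is extremely small. The theorem says nothing about typical training data, and part (ii) controls neither forces nor the polynomial degree. It does show that any proof of faster convergence for the Schr\"odinger equation must restrict the configurations. Finding natural restrictions of this kind remains open.

\appendix
\section{The Matching Upper Bound}\label{s:upper}
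Constants in this appendix depend only on $r_0$.

\subsection{The electrostatic potential of a ground state}
Put $v_0=\eta*|x|^{-1}$, $w_0=|x|^{-1}-v_0\ge0$, and
\[
\Phi(y)=\sum_iv_0(y-x_i)-\sum_jv_0(y-r_j).
\]
We regard $\Phi$ as a random function, write $\EE$ for the expectation with respect to $|\Psi|^2$, and set $\lambda=\log^2(2+J)$. The removal inequality below is a version of Lieb's multiplier argument \cite{Lieb}.

\begin{lemma}\label{l:screen}
In a neutral ground state, $\Theta=1+\sup|\Phi|$ satisfies $\EE\Theta^2\lesssim\lambda^2$. Moreover $E_n\ge E_J-C\lambda(n-J)_+$ for all $n$.
\end{lemma}
\begin{proof}
Consider more generally a ground state with $n\le3J$ electrons such that
\[
E_n-E_{n-1}\le\mu\le0,\qquad E_{n+1}-E_n\ge\mu-K,
\]
where $K\geq0$, and either $\mu=0$ or $n>J$. Put $\Theta=1+\sup|\Phi-\mu|$ and $q=4+\lceil\log J\rceil$, and let $\|\cdot\|_*$ be the $L^{q+1}$ norm for $\EE$. We show that $\|\Theta\|_*\lesssim K+q^2$.

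By Lemma~\ref{l:har}, $|\nabla\Phi|$ and the number of electrons in any unit ball are $O(\Theta)$. Let $a_i=(\Phi(x_i)-\mu)_+$ and $B=\sup(\mu-\Phi)_+$. Apply Lemma~\ref{l:har} to $\Phi-\mu+B$ at each electron. Away from the electrons $\Phi$ is subharmonic, and if $n>J$ it is positive near infinity. The maximum principle gives
\begin{equation}\label{e:Theta}
\Theta\lesssim1+\max_ia_i+B .
\end{equation}

\emph{Removal.} Let $G$ be symmetric in $x_2,\dots,x_n$. Use \eqref{e:ims}, the bound $H_{n-1}\ge E_{n-1}$, and Hardy's inequality near the nuclei. This gives
\begin{equation}\label{e:remove}
\tfrac14\|\nabla_1(G\Psi)\|^2+\EE\,G^2\Big(\Phi(x_1)-\mu-C+\sum_{k\ge2}w_0(x_1-x_k)\Big)\le\tfrac12\EE|\nabla G|^2 .
\end{equation}
Since $\sum_k|\nabla v_0(y-x_k)|^2\lesssim\Theta$, we have $|\nabla a_1|\lesssim\Theta$. Taking $G=a_1^{q/2}$ shows that $f=a_1$ satisfies
\begin{equation}\label{e:mom}
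\EE f^{q+1}\le(C+K)\,\EE f^q+Cq^2\,\EE[f^{q-2}\Theta^2].
\end{equation}

\emph{Addition.} Put $w(y)=\sum_iw_0(y-x_i)$. If $B>0$, then $\Phi$ has a minimum point $y_*$ within distance $1$ of a nucleus. By Newton's theorem,
\[
\int\eta(y-y_*)\big(\Phi(y)-\Phi(y_*)+w(y)\big)\,dy\le C .
\]
Both $\Phi-\Phi(y_*)$ and $w$ are nonnegative, so both are at most some $C_1$ on a subset of $B_1(y_*)$ of measure $\gtrsim1$. Let $f_y=\chi(w(y))(\mu-\Phi(y))_+$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,C_1]$ and $0$ beyond $2C_1$. Then $(B-C_1)_+^{q+1}\lesssim\int f_y^{q+1}dy$, the integral being over a fixed set of volume $O(J)$.

Where $w(y)\le2C_1$, a ball of fixed radius about $y$ is free of electrons. Outside such a ball about the origin $|\nabla w_0|^2\lesssim w_0$, since $w_0$ is smooth and nonnegative. Hence the gradient of $f_y$ in the electron positions is $O(\Theta)$. Add an electron in a radial orbital in the empty ball to $f_y^{q/2}\Psi$, and compare with $E_{n+1}$ using \eqref{e:ims}. This gives \eqref{e:mom} for $f=f_y$.

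By H\"older's inequality, \eqref{e:mom} implies $\|f\|_*\lesssim1+K+(q\|\Theta\|_*)^{2/3}$. As $J^{1/(q+1)}\lesssim1$, \eqref{e:Theta} gives the same bound for $\|\Theta\|_*$, which is finite. So $\|\Theta\|_*\lesssim K+q^2$.

Now let $\mu=\inf_{n>J}(E_n-E_J)/(n-J)$. If $\mu<0$, then by (F1) it is attained at some $n\le3J$ with a ground state, and the hypotheses hold with $K=0$. Since $|\mu|\le\Theta$, we obtain $|\mu|\lesssim\lambda$. This is the second claim. The first follows on taking $n=J$, $\mu=0$ and $K=C\lambda$.
\end{proof}

\subsection{Cutting a cluster}
\begin{proposition}\label{p:cut}
If a plane divides $R\in\mathcal R_S$, $S\geq1$, into $R_-$ and $R_+$, then
\[
|E(R)-E(R_-)-E(R_+)|\lesssim S^2\log^5(2+S).
\]
\end{proposition}
\begin{proof}
Let the plane be $\{x\cdot e=0\}$, with $R_+$ on the positive side, and put $R(s)=R_-\cup(R_++se)$. Choose a bounded smooth vector field $\xi$ that equals $0$ on $R_-$ and $e$ on $R_++se$. We can arrange that $|\nabla\xi|+|\nabla^2\xi|\lesssim(1+s)^{-1}$, and that $\nabla\xi$ is supported in the slab $\Sigma=\{-1\le x\cdot e\le s+1\}$. Take a ground state for $R(s)$, and write $-\Delta\Phi=4\pi\nu$.

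Let $1-\chi$ be the sum of the mollified indicator functions of two boxes of side $O(S)$. Choose them so that $\chi=1$ within distance $10$ of $\Sigma$, and so that $\chi$ vanishes on the unit balls around all but $O(S^2)$ nuclei. Then $\int|\Delta\chi|\lesssim S^2$. Neutrality and integration by parts give
\[
4\pi\int\chi\nu=-\int\Phi\Delta\chi,\qquad\int\chi|\nabla\Phi|^2=\frac12\int\Phi^2\Delta\chi+4\pi\int\chi\Phi\nu .
\]
So there are $O(\Theta S^2)$ particles near $\Sigma$, and the field energy there is $O(\Theta^2S^2)$. Apply \eqref{e:remove} with a cutoff $G(x_1)$ around $\Sigma$, and use Hardy's inequality and Lemma~\ref{l:screen}. This bounds the expected kinetic energy near $\Sigma$ by $C\lambda^2S^2$. It gives the same bound for the expected sum of the inverse distances of pairs of particles near $\Sigma$ that are within distance $2$ of each other.

Transport the state and the nuclei by ${\rm id}+t\xi$, and differentiate the energy at $t=0$. Split the Coulomb kernel into $\eta*v_0$ and a remainder of range $2$. The kinetic energy and the remainder contribute $O(\lambda^2S^2/(1+s))$. The smooth part contributes the expectation of $\sum_a\pm\xi(x_a)\cdot(\eta*\nabla\Phi)(x_a)$, summed over all particles with their signs. Up to $O(\Theta^2S^2/(1+s))$, this sum equals
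\[
\int\nu\,\xi\cdot\nabla\Phi=\frac1{4\pi}\int\nabla\xi:\Big(\nabla\Phi\otimes\nabla\Phi-\frac12|\nabla\Phi|^2\,{\rm Id}\Big),
\]
which obeys the same bound. Thus the continuous function $E(R(s))$ is touched from above at every $s$ by a differentiable function with slope $O(\lambda^2S^2/(1+s))$. It therefore changes by $O(S^2\log^5(2+S))$ between $s=0$ and $s=100S^6$.

At the last value, $J^2/s\lesssim1$. Localise the electrons at scale $s$ into two balls of radius $s/5$ about the fragments, and the outside. The localisation error and all attractions between different groups are $O(1)$. So $E(R(s))$ is at least an average of $E_{n_-}(R_-)+E_{n_+}(R_+)$, minus $C$. Gauss' law with a cutoff at scale $S$ gives $n_\pm\ge\#R_\pm-CS\Theta$, and hence $n_\mp\le\#R_\mp+CS\Theta$. By Lemma~\ref{l:screen},
\[
E(R(s))\ge E(R_-)+E(R_+)-C\lambda^2S .
\]
Conversely, localise the ground states of the two fragments in the same way. Each yields a state in its ball with at most $\#R_\pm$ electrons and energy at most $E(R_\pm)+C$. Their antisymmetrised product and (F1) give $E(R(s))\le E(R_-)+E(R_+)+C$.
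\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Take a grid of cubes $Q$ of side $r/2$, with uniformly random position and orientation. Let $\bar E(R)$ be the average of $\sum_QE(R\cap Q)$.

If $S\ge r$, cut along the grid dyadically. At scale $2^jr\le S$ there are $O((S/2^jr)^3)$ cuts, and $O(1)$ further cuts are needed at the top scale. Proposition~\ref{p:cut} gives
\[
|E(R)-\bar E(R)|\lesssim S^3\sum_{j\ge0}\frac{\log^5(2^jr)}{2^jr}\lesssim\frac{S^3\log^5r}r .
\]
If $S<r$, the grid cuts the cluster with probability $O(S/r)$, and the same bound follows.

Assign to atom $i$ the average of $E(R\cap Q)/\#(R\cap Q)$, where $Q$ is the cube containing it. These site energies sum to $\bar E$. They are continuous and invariant under isometries and permutations. They depend only on the $O(r^3)$ atoms within distance $\sqrt3r/2$. Inclusion--exclusion puts them in the form \eqref{e:bo}, with continuous $V_N$ that vanish beyond this distance.

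After extension, mollification and symmetrisation, the $V_N$ are smooth, invariant, and have cutoff $r$. The completeness theorem \cite[\S\,4.1]{ACE} states that such functions are uniform limits of finite ACE models of at most the same order. We may therefore approximate $\bar E$ to within $r^{-1}$ per atom, which completes the proof.
\end{proof}

\end{document}
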